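\documentclass[10pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[bookmarks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\e}{\underline{\bs{\epsilon}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\bs{V}}
\renewcommand{\div}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}

\begin{document}

\title[Parameter-robust stability of Biot's model]{A short proof of parameter-robust
stability for the total pressure formulation of Biot's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Mardal and Winther proved that a scaled, time-discrete, three-field formulation
of Biot's model, with storage coefficient $\alpha^2/\lambda$, satisfies an inf-sup
condition uniformly in the material parameters. We give a shorter proof of their
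theorem from the same classical input, the inf-sup condition for the Stokes equations.
Each state is split into a pure displacement and a state in mechanical equilibrium.
The bilinear form is positive on the first part and negative on the second, and the
parallelogram law gives the result. There are no auxiliary parameters to choose, and
the test function needs no separate estimate. The argument carries over to conforming
discretizations built on a stable Stokes pair whose pressure space contains the
constants. For the continuous Dirichlet problem, a refinement of it determines the
best parameter-independent constant in terms of the Stokes constant.
\end{abstract}

\maketitle

\section{Introduction}
In Biot's model of a fluid-saturated elastic solid, the displacement $\bs{u}$ is
coupled to the fluid pressure $p_F$. Lee, Mardal and Winther \cite{LMW} take the total
pressure $p_T=-\lambda\div\bs{u}+\alpha p_F$ as a third unknown; see also \cite{ORB}.
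After scaling, and with the storage coefficient set to $\alpha^2/\lambda$, one implicit
time step of their formulation reads
\begin{align}\label{eq:biot}
\begin{split}
-\div\e(\bs{u})+\nabla p_T&=\bs{f},\\
-\div\bs{u}-\lambda^{-1}(p_T-\alpha p_F)&=0,\\
\lambda^{-1}(\alpha p_T-2\alpha^2p_F)+\div(\kappa\nabla p_F)&=g.
\end{split}
\end{align}
Here $\e$ is the symmetric gradient, and $\lambda$, $\alpha$, $\kappa$ are the scaled
Lam\'e coefficient, Biot--Willis constant and hydraulic conductivity. The main theorem
of that paper, \cite[Theorem~3.2]{LMW}, is an inf-sup condition for \eqref{eq:biot} in
weighted norms, with a constant that stays away from zero as $\lambda\to\infty$ and
$\alpha,\kappa\to0$. The robustness of the block diagonal preconditioners of \cite{LMW}
rests on this theorem and its discrete versions.

The system \eqref{eq:biot} is a perturbed saddle point problem, and there is a large
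literature on the stability of such problems. For example, general criteria are given
in \cite{Braess,Zulehner}, criteria with applications to poroelasticity in
\cite{BKMR,CHXY,HKLP}, a treatment by $\mathtt{T}$-coercivity in \cite{BC}, and recent
explicit estimates in \cite{FNPS}. The shortest complete arguments for the theorem that
we know of are the original one and the proof of its abstract counterpart
\cite[Theorem~1]{CHXY}. Both add a multiple of a Stokes lifting of the pressure to the
test function. This creates a mixed term, which is absorbed by a weighted Young
inequality and a suitable choice of the multiple. A second estimate then bounds the
norm of the test function. The framework of \cite{HKLP} shortens the treatment of
individual models, but the same steps occur in the proof of its abstract theorem
\cite[Theorem~2.14]{HKLP}.

Our aim is to remove these steps. We split the unknown so that mixed terms cancel by
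symmetry, after which only one estimate specific to Biot's model is left. The theorem
is obtained in full, including variable $\lambda$ and variable matrix-valued $\kappa$,
and with a larger constant than the original proof gives. No stability theorem for
saddle point systems is used. As in \cite{LMW}, we take the classical inf-sup inequality
for the divergence as known, and we show that the theorem would be false without it.

The ingredients are not new. The use of two subspaces on which a symmetric form has
opposite signs goes back at least to Lazer \cite{Lazer} and to Lazer, Landesman and
Meyers \cite{LLM}, and Lemma~\ref{lem:split} below is a quantitative form of their idea.
Reversing the sign of one component is also a basic device of $\mathtt{T}$-coercivity,
cf.\ \cite{BC}. Our splitting is the one that underlies the Schur complement, cf.\
\cite{BGL}. What we add is the observation that these two ideas prove the theorem
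directly in the norms of \cite{LMW}, although the splitting is not orthogonal.

The paper is arranged as follows. Section~2 contains the notation and the splitting
lemma, and Section~3 the proof of the theorem. The remaining sections are supplements on
which that proof does not depend. Section~4 treats finite element spaces, other boundary
conditions and preconditioners, and Section~5 determines the best constant for the
continuous Dirichlet problem.

\section{Preliminaries}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded connected open set. We write
$(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2=L^2(\Omega)$.
The functions of mean value zero form the subspace $L^2_0$, and $q_0$ denotes $q$ minus
its mean value. By Korn's first inequality, $\V=\bs{H}^1_0$ is a Hilbert space with the
inner product $(\bs{u},\bs{v})_{\V}=(\e(\bs{u}),\e(\bs{v}))$.

Let $\sigma\ge0$ be the largest number such that
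\begin{equation}\label{eq:stokes}
\sigma\|q_0\|_0\le\sup_{\bs{v}\in\V}\frac{(q,\div\bs{v})}{\|\bs{v}\|_{\V}},
\qquad q\in L^2 .
\end{equation}
Here and below, quotients are taken over nonzero elements. The Stokes inf-sup condition
is the statement that $\sigma>0$. It holds on every bounded Lipschitz domain
\cite[Chapter~I, Corollary~2.4 and \S5.1]{GR}, and it is the property of the domain on
which the proof in \cite{LMW} relies.

\subsection{The three-field formulation}
As in \cite{LMW}, the parameters satisfy
\begin{equation}\label{eq:range}
1\le\lambda<\infty,\qquad 0<\alpha\le1,\qquad 0<\kappa\le1 .
\end{equation}
Here $\alpha$ is a constant, $\lambda$ is a measurable function, and $\kappa$ is a
measurable, symmetric, uniformly positive definite matrix field with eigenvalues at most
one. Let $\X=\V\times L^2\times H^1_0$. Its elements are written $x=(\bs{u},p)$ and
$y=(\bs{v},q)$, with $p=(p_T,p_F)$ and $q=(q_T,q_F)$. The norm of \cite{LMW} is
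\begin{equation}\label{eq:norm}
\|x\|_{\X}^2=\|\bs{u}\|_{\V}^2+\|p_{T,0}\|_0^2+\|\lambda^{-1/2}p_T\|_0^2+\|p_F\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is induced by
$(p_F,q_F)_F=(\alpha^2\lambda^{-1}p_F,q_F)+(\kappa\nabla p_F,\nabla q_F)$.
Adding the weak forms of the three equations in \eqref{eq:biot} gives the symmetric
bilinear form
\begin{equation}\label{eq:a}
a(x,y)=(\bs{u},\bs{v})_{\V}-(p_T,\div\bs{v})-(q_T,\div\bs{u})-c(p,q),
\end{equation}
where
\begin{equation}\label{eq:c}
c(p,q)=\bigl(\lambda^{-1}(p_T-\alpha p_F),\,q_T-\alpha q_F\bigr)+(p_F,q_F)_F .
\end{equation}

\subsection{A splitting lemma}
\begin{lemma}\label{lem:split}
Let $a$ be a symmetric bilinear form on a real inner product space, and let $\beta>0$.
Suppose that $x=x_++x_-\neq0$, where
\[
a(x_+,x_+)\ge\beta\|x_+\|^2,\qquad -a(x_-,x_-)\ge\beta\|x_-\|^2 .
\]
Then $y=x_+-x_-$ is nonzero, and $a(x,y)\ge\beta\|x\|\,\|y\|$.
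\end{lemma}
\begin{proof}
By symmetry and the parallelogram law,
\[
a(x,y)=a(x_+,x_+)-a(x_-,x_-)\ge\beta\bigl(\|x_+\|^2+\|x_-\|^2\bigr)
=\tfrac{\beta}{2}\bigl(\|x\|^2+\|y\|^2\bigr).
\]
The right-hand side is positive, so $y\ne0$, and it is at least $\beta\|x\|\,\|y\|$.
\end{proof}

\section{Parameter-robust stability of the continuous problem}
We apply the lemma with $x_-$ the state that has the same pressures as $x$ and solves
the first equation of \eqref{eq:biot} with $\bs{f}=0$. The result is
\cite[Theorem~3.2]{LMW}, with an explicit constant.

\begin{theorem}\label{thm:main}
Suppose that $\sigma>0$, as is the case when $\Omega$ is Lipschitz. Then, for all
$\lambda$, $\alpha$, $\kappa$ satisfying \eqref{eq:range},
\begin{equation}\label{eq:infsup}
\inf_{x\in\X}\sup_{y\in\X}\frac{a(x,y)}{\|x\|_{\X}\|y\|_{\X}}\ \ge\
\beta:=\min\Bigl\{\frac13,\ \frac{\sigma^2}{1+\sigma^2}\Bigr\}.
\end{equation}
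\end{theorem}
\begin{proof}
Given $x=(\bs{u},p)\neq0$, let $\bs{w}\in\V$ be the Riesz representative defined by
\begin{equation}\label{eq:w}
(\bs{w},\bs{v})_{\V}=(p_T,\div\bs{v}),\qquad\bs{v}\in\V,
\end{equation}
and put $x_+=(\bs{u}-\bs{w},0)$ and $x_-=(\bs{w},p)$. Since
$(p_T,\div\bs{w})=\|\bs{w}\|_{\V}^2$, we have
\[
a(x_+,x_+)=\|x_+\|_{\X}^2,\qquad -a(x_-,x_-)=\|\bs{w}\|_{\V}^2+c(p,p).
\]
Now \eqref{eq:stokes} says that $\sigma\|p_{T,0}\|_0\le\|\bs{w}\|_{\V}$. From
\eqref{eq:c} we read off $\|p_F\|_F^2\le c(p,p)$ and, writing
$p_T=(p_T-\alpha p_F)+\alpha p_F$, also $\|\lambda^{-1/2}p_T\|_0^2\le2c(p,p)$. Hence
\begin{equation}\label{eq:key}
\|x_-\|_{\X}^2\le(1+\sigma^{-2})\|\bs{w}\|_{\V}^2+3c(p,p)\le-\beta^{-1}a(x_-,x_-),
\end{equation}
and Lemma~\ref{lem:split} gives \eqref{eq:infsup}.
\end{proof}

\begin{rmk}
The proof in \cite{LMW} tests with $(\bs{u}-\delta_0\bs{z},-p)$, where $\bs{z}$ is a
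Stokes lifting of $p_{T,0}$. It has to estimate the mixed term $(\bs{u},\bs{z})_{\V}$,
choose $\delta_0$ and two weights in Young's inequality, and bound the norm of the test
function. Tracking its constants, with the best lifting, gives
$\min\{1/4,\sigma^2/2\}/\sqrt{2(1+\sigma^2)}$, which is smaller than $\beta$. Our test
function $y=(\bs{u}-2\bs{w},-p)$ has a similar shape, but it is the image of $x$ under
an oblique reflection that preserves $a$. This is why there is no mixed term, and why
the norm of $y$ is supplied by an identity. The only estimate left is \eqref{eq:key}, in
which $\bs{u}$ does not occur.
\end{rmk}

\section{Discretization and preconditioners}
The same proof gives the variants in \cite[Remark~3.3 and Theorems~4.1, 4.2]{LMW}. Let
$\Omega$ be Lipschitz, and let $\Gamma_d,\Gamma_p\subset\partial\Omega$ have positive
surface measure. Consider $\X_h=\V_h\times Q_{T,h}\times Q_{F,h}$, where
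\[
\V_h\subset\{\bs{v}\in\bs{H}^1:\bs{v}|_{\Gamma_d}=0\},\quad Q_{T,h}\subset L^2,\quad
Q_{F,h}\subset\{q\in H^1:q|_{\Gamma_p}=0\}
\]
are closed subspaces. They may be finite element spaces or the whole spaces. By Korn's
inequality, $\V_h$ is a Hilbert space under $(\cdot,\cdot)_{\V}$. Stability of the
Stokes pair will mean that, for some $\sigma_h>0$ and the functions $q$ specified below,
\begin{equation}\label{eq:stokes-h}
\sigma_h\|q\|_0\le\sup_{\bs{v}\in\V_h}\frac{(q,\div\bs{v})}{\|\bs{v}\|_{\V}} .
\end{equation}
This follows from the usual condition, in which the denominator is the larger
$\bs{H}^1$ norm.

\begin{theorem}\label{thm:discrete}
Let the parameters satisfy \eqref{eq:range}.
\begin{enumerate}
\item[(i)] Suppose that $\Gamma_d=\partial\Omega$, that $Q_{T,h}$ contains the constants
or lies in $L^2_0$, and that \eqref{eq:stokes-h} holds on $Q_{T,h}\cap L^2_0$. Then the
inf-sup constant of $a$ on $\X_h$, in the norm \eqref{eq:norm}, is at least
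$\beta_h=\min\{1/3,\sigma_h^2/(1+\sigma_h^2)\}$.
\item[(ii)] Suppose that \eqref{eq:stokes-h} holds on all of $Q_{T,h}$, which is the
hypothesis of \cite{LMW} for $\Gamma_d\ne\partial\Omega$. Then the inf-sup constant of
$a$ on $\X_h$, in the norm $(\|\bs{u}\|_{\V}^2+\|p_T\|_0^2+\|p_F\|_F^2)^{1/2}$, is at
least $\beta_h=\sigma_h^2/(1+\sigma_h^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Solve \eqref{eq:w} in $\V_h$, so that $x_\pm\in\X_h$. In case (i) we have
$p_{T,0}\in Q_{T,h}\cap L^2_0$ and $(p_{T,0},\div\bs{v})=(p_T,\div\bs{v})$ for
$\bs{v}\in\V_h$. Thus $\sigma_h\|p_{T,0}\|_0\le\|\bs{w}\|_{\V}$, and the proof of
Theorem~\ref{thm:main} applies unchanged. In case (ii) we have
$\sigma_h\|p_T\|_0\le\|\bs{w}\|_{\V}$, and \eqref{eq:key} is replaced by
\[
\|x_-\|^2\le(1+\sigma_h^{-2})\|\bs{w}\|_{\V}^2+c(p,p)\le-\beta_h^{-1}a(x_-,x_-).
\qedhere
\]
\end{proof}

\begin{rmk}
The condition on $Q_{T,h}$ in (i) holds for the standard pressure spaces. It is tacit in
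\cite[Theorem~4.2]{LMW}, and it cannot simply be dropped. Indeed, adjoin to a stable
finite element pressure space in $L^2_0$ a nonconstant function $r$ of nonzero mean that
is orthogonal to $\div\V_h$. The intersection with $L^2_0$ is unchanged. For $x=(0,r,0)$
and constant $\lambda\to\infty$, however,
$|a(x,y)|\le2\lambda^{-1/2}\|r\|_0\|y\|_{\X}$, while $\|x\|_{\X}\ge\|r_0\|_0>0$.
\end{rmk}

To pass to preconditioners we also need an upper bound. The inequalities
$\|\div\bs{v}\|_0\le\sqrt n\,\|\bs{v}\|_{\V}$ and
$c(p,p)\le2\|\lambda^{-1/2}p_T\|_0^2+3\|p_F\|_F^2$ show that $a$ has norm at most
$3+\sqrt n<5$. Here we use $\div\V_h\subset L^2_0$ in case (i), and $\lambda\ge1$ in case
(ii). The symmetric operator $\mathcal{A}_h:\X_h\to\X_h^*$ defined by $a$ is therefore an
isomorphism. Following \cite{MW}, let $\mathcal{B}_h:\X_h^*\to\X_h$ be the Riesz map,
which is block diagonal. Under the hypotheses of Theorem~\ref{thm:discrete}, the
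condition number of $\mathcal{B}_h\mathcal{A}_h$ is then at most $5/\beta_h$.

\section{The best parameter-independent constant}
We return to the continuous Dirichlet problem of Section~3 and show that little is lost
in the proof given there. Let
\[
\gamma=\frac{3-\sqrt5}{2},\qquad \rho=\frac{\sqrt{1+4\sigma^2}-1}{2}.
\]
Thus $\rho(1+\rho)=\sigma^2$, and $\gamma$ is the smallest eigenvalue of the quadratic
form $(s-t)^2+t^2$, with eigenvector $(1,1-\gamma)$. For saddle point problems with
$c=0$, the number $\rho$ is familiar from the eigenvalue bounds of Rusten and Winther
\cite{RW}, and the lower bound $\sigma^2/(1+\sigma^2)$ is contained in
\cite[Theorem~1]{KSZ}.

\begin{theorem}\label{thm:sharp}
Let $\beta_*$ be the infimum of the left-hand side of \eqref{eq:infsup} over all
parameters satisfying \eqref{eq:range}. Then $\beta_*=\min\{\gamma,\rho\}$. In
particular, $\beta_*>0$ if and only if $\sigma>0$.
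\end{theorem}
\begin{proof}
Put $b=\min\{\gamma,\rho\}<1$. To prove $\beta_*\ge b$ we may assume $b>0$. With $\bs{w}$
as in \eqref{eq:w}, take $x_-=(\bs{w}/(1+b),p)$ and $x_+=x-x_-$. As before,
$a(x_+,x_+)=\|x_+\|_{\X}^2$. Moreover,
\begin{multline*}
-a(x_-,x_-)-b\|x_-\|_{\X}^2
=\Bigl[\frac{\|\bs{w}\|_{\V}^2}{1+b}-b\|p_{T,0}\|_0^2\Bigr]\\
+\Bigl[c(p,p)-b\|\lambda^{-1/2}p_T\|_0^2-b\|p_F\|_F^2\Bigr].
\end{multline*}
The first bracket is nonnegative because $b(1+b)\le\sigma^2$. The second is nonnegative
because $b<1$ and $(s-t)^2+t^2\ge b(s^2+t^2)$, which we apply with $s=\lambda^{-1/2}p_T$
and $t=\alpha\lambda^{-1/2}p_F$. Lemma~\ref{lem:split} gives $\beta_*\ge b$.

Next we show that $\beta_*\le\gamma$. Take $\lambda=\alpha=1$. Choose $\phi_k\in H^1_0$
converging in $L^2$ to the constant $1-\gamma$, and constants $\kappa_k\in(0,1]$ with
$\kappa_k\|\nabla\phi_k\|_0^2\to0$. For $\kappa=\kappa_k$ and $x_k=(0,1,\phi_k)$,
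\[
a(x_k,y)=-(1-\phi_k,q_T)-(2\phi_k-1,q_F)-\kappa_k(\nabla\phi_k,\nabla q_F).
\]
Since $1-2\gamma=\gamma(1-\gamma)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\sup_{y\in\X}\frac{a(x_k,y)^2}{\|y\|_{\X}^2}
&\le\|1-\phi_k\|_0^2+\|2\phi_k-1\|_0^2+\kappa_k\|\nabla\phi_k\|_0^2\\
&\longrightarrow\gamma^2\bigl(1+(1-\gamma)^2\bigr)|\Omega| .
\end{align*}
On the other hand, $\|x_k\|_{\X}^2\to(1+(1-\gamma)^2)|\Omega|$. Hence $\beta_*\le\gamma$.

Finally we show that $\beta_*\le\rho$. Let $W:L^2_0\to\V$ be the solution operator of
\eqref{eq:w}, and let $S=\div W$. Since $(Sr,r')=(Wr,Wr')_{\V}$, the operator $S$ is
bounded and self-adjoint on $L^2_0$, and the bottom of its spectrum is $\sigma^2$. So
there are $r_k\in L^2_0$ with $\|r_k\|_0=1$ and $Sr_k-\sigma^2r_k\to0$. Take $\lambda=k$,
$\alpha=\kappa=1$, $\bs{u}_k=Wr_k/(1+\rho)$ and $x_k=(\bs{u}_k,r_k,0)$. Then
\[
a(x_k,y)=-\rho(\bs{u}_k,\bs{v})_{\V}-\frac{(Sr_k,q_{T,0})}{1+\rho}
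-\frac{(r_k,q_T-q_F)}{k}.
\]
Here $Sr_k/(1+\rho)-\rho r_k\to0$ in $L^2$, and the last term has modulus at most
$2k^{-1/2}\|y\|_{\X}$. Thus $|a(x_k,y)|\le(\rho\|x_k\|_{\X}+o(1))\|y\|_{\X}$ uniformly in
$y$. As $\|x_k\|_{\X}\ge1$, it follows that $\beta_*\le\rho$.
\end{proof}

\begin{rmk}
The constant of Theorem~\ref{thm:main} satisfies $\beta\le\beta_*<1.15\,\beta$. If
$\sigma^2\ge1/2$, then $\beta=1/3$ and $\beta_*/\beta\le3\gamma<1.15$. If
$0<\sigma^2<1/2$, then $\rho<0.37$ and
$\beta_*/\beta\le\rho/\beta=1+\rho^2/(1+\rho)<1.15$.
\end{rmk}

\section{Conclusion}
Given the Stokes inf-sup condition, the parameter-robust stability of \eqref{eq:biot}
follows from the signs of its bilinear form on pure displacements and on equilibrium
states. The argument consists of one Riesz representation, the estimate \eqref{eq:key}
and the parallelogram law. It applies equally to the conforming discretizations of
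Theorem~\ref{thm:discrete}. For the continuous Dirichlet problem, rescaling the
equilibrium displacement turns its constant into the best one that is uniform over the
range \eqref{eq:range}.

\end{document}
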